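\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\tO}{\widetilde{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}

\title{Composable Approximate Verification for Neural Inference\\ at Native Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zamir showed that checking each layer of a neural network up to a tolerance $\delta$ can let a malicious prover choose the output. We show how to remove this freedom, for every network, without raising the precision of the prover's matrix multiplications. In our interactive proof the prover runs an arbitrary approximate kernel once per layer, reports partial sums, and does a vanishing fraction of that work in exact arithmetic. No prover can make any event more likely, beyond an additive $2^{-\lambda}$, than it is under honest inference with independent Gaussian noise of size $\delta$. The noise does not grow with the depth or the conditioning of the network. For $n\times n$ layers the extra work is $\tO(n^{5/2})$, on top of the kernel's $n^3$ operations, and this is optimal in a black-box query model. A second protocol, with extra work $\tO(n^{8/3})$, forces a unique output.
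\end{abstract}

\section{Introduction}

A recent note of Zamir~\cite{Zam26} shows that layerwise approximate verification does not compose. Any ReLU network can be replaced by an equivalent one in which a prover, allowed an error of $\delta$ per layer, can reach every output in a given range. The tolerance is hard to give up. Floating-point kernels are inexact and often nondeterministic, and allowing errors is what lets a proof system ignore how the kernel is implemented~\cite{GJJZ22,BDGIKT25,Spain26}. This leaves a basic question: can inference be soundly verified at the prover's native precision, when the network itself may have been built by the adversary?

Existing approaches either raise the precision or fix the arithmetic. Das, Gupta, Mondal, and More~\cite{DGMM26} extend the approximate sum-check protocol of Bitan et al.~\cite{BDGIKT25} to circuits. They certify closeness to the exact output with a succinct verifier, using a number of extra bits of precision that grows linearly with the depth. Holland and Xue~\cite{HX26} show that even a single polynomial sum costs a constant number of bits per variable, if the verifier makes few evaluations and all are approximate. Bit-exact approaches~\cite{Sol26,Can26} remove the tolerance, and so tie the prover to one specified arithmetic. Finally, one can round each result to a grid much coarser than the kernel's error, and then log or recompute the few results that fall near a rounding boundary~\cite{Ziv91,SAB24,Cer26}. This spends precision, and if the grid is as fine as the error bound then every result is near a boundary.

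We answer the question positively. Closeness to the exact output cannot be the goal, since on an unstable network even honest errors destroy it. What can be achieved is that \emph{adversarial errors are no more useful than random errors of the same size}. In Theorem~\ref{thm:main}, every event about an accepted execution is at most as likely as under inference with independent Gaussian noise of size $\delta$, up to an additive $2^{-\lambda}$. This noisy inference depends only on the network and the input, so an auditor can run it, and whatever the audit measures then binds every prover. We assume nothing about the network's stability and use no cryptography. The honest prover's kernel is a black box that need only meet a standard error bound.

The protocol splits each inner product into $L$ partial sums, which the kernel computes at no cost in multiplications. It then makes polylogarithmically many exact queries per neuron, each as expensive as one partial sum. Theorem~\ref{thm:unique} gives a variant in which the noise is a stochastic rounding published in advance, so that only one execution is accepted. Theorem~\ref{thm:lower} shows that the number of queries in Theorem~\ref{thm:main} is optimal up to logarithmic factors. It also rules out the obvious repair of merely adding noise to the prover's claims: on a layer of $N$ neurons, that requires noise of size about $\delta\sqrt N$.

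The proof has two parts. If every partial sum is within its tolerance, a few random partial sums suffice to sample from a Gaussian centered \emph{exactly} at the true inner product, although neither party knows its value. The difficulty is that this hypothesis is too expensive to enforce. A single partial sum that is off by twice its tolerance will usually escape notice, and it does bias the sample. We give a multiscale test under which the probability of escaping notice falls at least as fast as the likelihood of any outcome can rise. Lies may therefore survive, but they never pay. The resulting inequality multiplies across layers with no loss.

The ingredients have well-known ancestors. Our sampler uses the Poisson device from exact simulation~\cite{BPR06}, in the manner of the exponential Bernoulli race of Dughmi, Hartline, Kleinberg, and Niazadeh~\cite{DHKN17}. The test combines Freivalds' check~\cite{Fre79} with the Calder\'on--Zygmund stopping argument~\cite{CZ52}. Exact queries are certified by sum-check~\cite{LFKN92,Tha13}. Rounding after a random shift, to make approximate values canonical, is due to Saks and Zhou~\cite{SZ99}. The spectral step of the lower bound follows the study of foams~\cite{KORW08,AK09}, whose connection to replicable estimation is developed in~\cite{HIKLY24}.

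\section{Model: approximate kernels and noisy inference}

All values in the network are integers. This covers floating-point formats with a bounded exponent range, after rescaling. Let $n\ge2$ and $L\le n$ be powers of two.

A depth-$d$ \emph{network} is a list of public deterministic functions $\Phi_1,\dots,\Phi_d$. A \emph{transcript} on input $x$ is a list $Y^1,\dots,Y^d$ of integer $n\times n$ matrices. The \emph{operands} of layer $r$ are the $n\times n$ matrices
\[
(A,B):=\Phi_r(x,Y^1,\dots,Y^{r-1}),
\]
whose entries have absolute value at most $2^b$. Exact inference sets $Y^r=AB$. The functions $\Phi_r$ contain everything except the matrix products: weights, activations, normalization, and rounding to the operand format. Both operands may depend on earlier layers, so attention and training steps are included along with batched feed-forward inference. Both parties evaluate the $\Phi_r$ exactly as specified. We leave this cost out of the bounds; for standard architectures it is nearly linear in $n^2$.

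Fix a layer. Cut the $i$th row of $A$ into $L$ chunks $A_{i\ell}$ of length $n/L$, and the $j$th column of $B$ into the corresponding chunks $B_{j\ell}$. The \emph{partial sums} and their totals are
\[
Z_{ij\ell}:=\langle A_{i\ell},B_{j\ell}\rangle,\qquad z_{ij}:=\sum_{\ell=1}^L Z_{ij\ell}=(AB)_{ij}.
\]

\begin{definition}[Budgets and kernels]
A \emph{budget} consists of positive integers $\alpha_{i\ell},\beta_{j\ell},\alpha_i,\beta_j\le2^b$, output by $\Phi_r$ along with the operands, such that the \emph{tolerances}
\[
\eta_{ij\ell}:=\alpha_{i\ell}\beta_{j\ell},\qquad \delta_{ij}:=\alpha_i\beta_j
\qquad\text{satisfy}\qquad \sum_\ell\eta_{ij\ell}\le\delta_{ij}.
\]
A \emph{kernel} is any procedure that returns integers $C_{ij\ell}$ with $|C_{ij\ell}-Z_{ij\ell}|\le\eta_{ij\ell}$ for all $i,j,\ell$. Its errors may depend arbitrarily on everything that has happened so far.
\end{definition}

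\noindent
Thus $\delta_{ij}$ is the usual worst-case bound on the error of the entry $(i,j)$. An absolute tolerance $\delta$ as in~\cite{Zam26}, divided evenly among the chunks, is given by $\alpha_{i\ell}=\delta/L$, $\alpha_i=\delta$, and $\beta_{j\ell}=\beta_j=1$. Floating-point inner products, barring underflow and overflow, have error at most $u\|A_{i\ell}\|_2\|B_{j\ell}\|_2$ in every order of summation, where $u$ depends only on the format and the length~\cite[Section~3.1]{Hig02}. For these, take $\alpha_{i\ell}=\sqrt u\,\|A_{i\ell}\|_2$ and $\alpha_i=(\sum_\ell\alpha_{i\ell}^2)^{1/2}$, each rounded up to a positive integer, and likewise for $\beta$. This is a budget by Cauchy--Schwarz. Up to the rounding, $\delta_{ij}$ is $u$ times the norm of row $i$ times the norm of column $j$.

\begin{definition}[Noisy inference]
For $t\in\mathbb Z$ let $\gamma_\delta(t):=\exp(-t^2/2\delta^2)/\Theta_\delta$, where $\Theta_\delta$ makes the sum equal to one. \emph{Noisy inference} generates a transcript layer by layer, setting $Y^r_{ij}=z_{ij}+g_{ij}$ with independent $g_{ij}\sim\gamma_{\delta_{ij}}$. We write $\mu_x$ for the law of this transcript on input $x$.
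\end{definition}

\noindent
Throughout, $\lambda\ge1$ is a security parameter and $k:=\lceil c_0(\lambda+\log(dn))\rceil$ for a sufficiently large absolute constant $c_0$. The notation $\tO$ hides factors polynomial in $k$ and $b$. The verifier rejects any number that is longer than an honest prover could send.

The protocols draw $dLn^2\cdot\mathrm{poly}(k)$ samples from explicit one-dimensional distributions. Each can be generated from uniform bits in time $\tO(1)$, up to statistical distance $2^{-k}$. We treat these samples as exact, which affects the error bounds by at most $2^{-\lambda-2}$.

\section{Construction: adversarial errors, Gaussian outputs}

We show that the errors of any kernel can be replaced by fresh noise of the same size, in a way that the prover cannot bias.

\begin{theorem}[Composition at native precision]\label{thm:main}
For every network with budgets, there is a public-coin interactive protocol in which the verifier either rejects or outputs a transcript, such that for every input $x$:
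\begin{enumerate}
\item \textbf{(Completeness)} If the prover is honest, then for every kernel the verifier's output is within statistical distance $2^{-\lambda}$ of $\mu_x$.
\item \textbf{(No steering)} For every prover, even computationally unbounded, and every set $\mathcal E$ of transcripts,
\[
\Pr[\text{the verifier outputs a transcript in }\mathcal E]\le\mu_x(\mathcal E)+2^{-\lambda}.
\]
\item \textbf{(Efficiency)} In each layer the honest prover calls the kernel once. In expectation it also computes $\tO(n^2)$ exact inner products of length $n/L$, and its total extra time is $\tO(n^3/L+Ln^2)$. Each layer takes $O(\log n)$ rounds and verifier time $\tO(Ln^2)$.
\end{enumerate}
\end{theorem}

\noindent
The kernel computes $Ln^2$ inner products of length $n/L$, so the exact work is an $\tO(1/L)$ fraction of the approximate work. Suppose that some bad behavior has probability $p$ under noisy inference, on inputs from a given distribution. Then on that distribution no prover gets the behavior accepted with probability above $p+2^{-\lambda}$, whoever built the network. The prover can still abort. If it is rejected with probability $\epsilon$, the verifier's output is within $\epsilon+2^{-\lambda}$ of $\mu_x$.

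\paragraph{Construction.}
The layers are processed in order. Each begins with the prover sending \emph{claims} $C_{ij\ell}$, which an honest prover takes from its kernel. Write
\[
\varepsilon_{ij\ell}:=Z_{ij\ell}-C_{ij\ell},
\]
and say that a claim \emph{offends} if $|\varepsilon_{ij\ell}|>\eta_{ij\ell}$. The verifier then tests the claims and samples the layer's output, using independent coins for the two tasks. Both make \emph{queries}, each of which asks for the exact inner product of a vector of length $n/L$ with some $B_{j\ell}$. For instance, one query reveals one error $\varepsilon_{ij\ell}$.

\smallskip
\noindent\textbf{The test.}
The test has an integer parameter $M\ge1$, and here we take $M:=k+2$. A \emph{group} is a triple $G=(I,j,\ell)$, where $I$ is a dyadic interval of row indices. For fixed $j$ and $\ell$ the groups form a binary tree, and $G^+$ denotes the parent of $G$. Let $w_{ij\ell}$ be $\eta_{ij\ell}/\delta_{ij}$ rounded up to a power of two. The \emph{weight} and the \emph{energy} of a group are
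\[
w(G):=\sum_{i\in I}w_{ij\ell},\qquad E(G):=\sum_{i\in I}\frac{\varepsilon_{ij\ell}^2}{\eta_{ij\ell}\,\delta_{ij}}.
\]
Let $c_{i\ell}$ be the power of two with $1\le c_{i\ell}^2\alpha_{i\ell}\alpha_i<4$. The verifier draws independent uniform signs $\xi_{ai}$, for $a\le k$ and $i\le n$. They define the estimate
\[
\widehat E(G):=\frac{1}{k\,\beta_{j\ell}\beta_j}\sum_{a=1}^k\Big(\sum_{i\in I}\xi_{ai}\,c_{i\ell}\,\varepsilon_{ij\ell}\Big)^2 .
\]
Computing $\widehat E(G)$ takes $k$ queries, namely the inner products of $B_{j\ell}$ with the \emph{folded rows} $\sum_{i\in I}\xi_{ai}c_{i\ell}A_{i\ell}$. The folded rows do not depend on $j$.

The verifier selects every root, and independently selects each other group $G$ with probability
\[
\min\{1,\ 12M\,w(G^+)\}.
\]
It rejects if a selected leaf holds an offending claim, or if a selected non-leaf has $\widehat E(G)>6w(G)$.

\smallskip
\noindent\textbf{The sampler.}
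The entries $(i,j)$ are sampled independently, so we fix one and drop it from the notation. Let $\bar\varepsilon_\ell$ be $\varepsilon_\ell$ clipped to $[-\eta_\ell,\eta_\ell]$, and define the integers
\[
v:=\sum_\ell C_\ell,\qquad z':=v+\sum_\ell\bar\varepsilon_\ell .
\]
The verifier knows $v$ but not $z'$. If no claim offends, then $z'=z$. A \emph{draw} picks index $\ell$ with probability $\eta_\ell/\delta$, queries $\varepsilon_\ell$, and returns $X:=\delta\bar\varepsilon_\ell/\eta_\ell$. With the remaining probability it returns $X:=0$. Hence
\begin{equation}\label{eq:draw}
|X|\le\delta\qquad\text{and}\qquad \E X=z'-v .
\end{equation}
A \emph{trial} has three steps.
\begin{enumerate}
\item Pick $t\in\mathbb Z$ with probability proportional to $\exp(-(|t|-\delta)^2/2\delta^2)$.
\item Pick $J\sim\mathrm{Poisson}(2|t|/\delta)$ and make independent draws $X_1,\dots,X_J$.
\item Succeed with probability $\prod_{a=1}^J\frac12\big(1+\mathrm{sgn}(t)X_a/\delta\big)$.
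\end{enumerate}
The entry of $Y^r$ is set to $v+t$ at the first successful trial. There are three cutoffs: the verifier rejects if $k$ trials all fail, or if a trial it reaches has $|t|>k\delta$ or $J>10k$.

\smallskip
\noindent\textbf{Answering the queries.}
The queries of the test and of all $k$ possible trials are determined by the verifier's coins. After receiving the claims, the verifier sends these coins, and the prover sends the answers.

Multiply the folded rows by $2^b$ to make them integral. The answers then assert integer identities $\langle P_q,R_q\rangle=a_q$ for $q=1,\dots,Q$, whose true values are at most a known $T=2^{O(b)}n^2$ in absolute value. The verifier checks that $|a_q|\le T$ and works modulo a fixed prime $p>\max\{2T,2^k\}$ with $\tO(1)$ bits. It picks uniform $\rho_q\in\mathbb F_p$, and the parties run the sum-check protocol on
\begin{equation}\label{eq:sumcheck}
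\sum_{s\in\{0,1\}^{\log(n/L)}}\ \sum_{q=1}^Q\rho_q\,\widetilde P_q(s)\,\widetilde R_q(s)=\sum_{q=1}^Q\rho_q a_q ,
\end{equation}
where the tilde denotes the multilinear extension.

If some answer is wrong, then~\eqref{eq:sumcheck} holds with probability $1/p$. Sum-check for a polynomial of degree two in each of $m$ variables has perfect completeness and soundness error at most $2m/p$~\cite{LFKN92}. So a wrong answer is accepted with probability at most $(2\log n+1)2^{-k}$.

\paragraph{Analysis of one layer.}
Fix the operands and arbitrary claims, and assume for now that all queries are answered correctly. We measure the prover's dishonesty by the \emph{excess}
\[
S_{ij}:=\sum_{\ell:\ |\varepsilon_{ij\ell}|>\eta_{ij\ell}}\frac{\varepsilon_{ij\ell}^2}{\eta_{ij\ell}\,\delta_{ij}},\qquad S:=\sum_{i,j}S_{ij}.
\]
The excess controls the effect of clipping in two ways:
\begin{equation}\label{eq:bias}
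|z'_{ij}-z_{ij}|\le\delta_{ij}S_{ij}\qquad\text{and}\qquad (z'_{ij}-z_{ij})^2\le\delta_{ij}^2S_{ij}.
\end{equation}
Indeed, $|z'_{ij}-z_{ij}|$ is at most the sum of $|\varepsilon_{ij\ell}|$ over the offending $\ell$. The first bound follows because $|\varepsilon|\le\varepsilon^2/\eta$ for an offending claim. The second follows from Cauchy--Schwarz and $\sum_\ell\eta_{ij\ell}\le\delta_{ij}$.

Call the signs \emph{good} if $\frac12E(G)\le\widehat E(G)\le6E(G)$ for every group $G$.

\begin{lemma}[The cost of lying]\label{lem:test}
The signs are good except with probability $4n^2Le^{-k/24}$. For any good signs, the test passes with probability one if no claim offends, and with probability at most $e^{-MS}$ in general. It makes $O(kMn^2\log n)$ queries in expectation and $O(kLn^2)$ in the worst case.
\end{lemma}

\begin{proof}
For a fixed real vector $y$ and independent uniform sign vectors $\xi_1,\dots,\xi_k$, the average $\frac1k\sum_a\langle\xi_a,y\rangle^2$ lies in $[\frac12\|y\|_2^2,\frac32\|y\|_2^2]$ except with probability $2e^{-k/24}$~\cite{Ach03}. Apply this to $y=(c_{i\ell}\varepsilon_{ij\ell})_{i\in I}$. By the choice of $c_{i\ell}$, the quantity $\|y\|_2^2/(\beta_{j\ell}\beta_j)$ lies between $E(G)$ and $4E(G)$. A union bound over fewer than $2n^2L$ groups gives the first assertion.

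Fix good signs. If no claim offends, then $E(G)\le w(G)$ for every $G$, and the test passes.

In general, call a group \emph{bad} if it is a leaf holding an offending claim, or a non-leaf with $E(G)>12w(G)$. Selecting a bad group causes rejection. Since roots are always selected, we may assume that no root is bad. Let $\mathcal B$ be the set of bad groups with no bad proper ancestor. Every offending claim lies in a member of $\mathcal B$. The parent of each member is a non-leaf that is not bad. Hence
\[
S\le\sum_{G\in\mathcal B}E(G)\le\sum_{G\in\mathcal B}E(G^+)\le\sum_{G\in\mathcal B}12\,w(G^+).
\]
The selections are independent, and $1-\min\{1,t\}\le e^{-t}$. So the probability that no member of $\mathcal B$ is selected is at most
\[
\prod_{G\in\mathcal B}e^{-12Mw(G^+)}\le e^{-MS}.
\]

Finally, there are $nL\le n^2$ roots. The total weight on any one level of all the trees is $\sum_{i,j,\ell}w_{ij\ell}\le2n^2$. Each parent has two children, so each of the $\log n$ lower levels has at most $48Mn^2$ selected groups in expectation. A selected group costs at most $k$ queries.
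\end{proof}

\begin{lemma}[Sampling around an unknown center]\label{lem:sample}
For each entry and each integer $y$, the sampler returns $y$ with probability at most $\gamma_\delta(y-z')$, and only if $|y-z'|\le(k+1)\delta$. It rejects with probability $O(ke^{-k/3})$ and makes at most $10k^2$ queries.
\end{lemma}

\begin{proof}
Let $m:=z'-v$, an integer with $|m|\le\delta$. First ignore the cutoffs. Given $t$, the factors in the third step are independent and lie in $[0,1]$. By~\eqref{eq:draw} each has mean $\pi:=\frac12(1+\mathrm{sgn}(t)m/\delta)$. So the trial succeeds with probability
\[
\E\,\pi^J=\exp\Big(-\frac{2|t|}{\delta}(1-\pi)\Big)=\exp\Big(-\frac{|t|}{\delta}+\frac{tm}{\delta^2}\Big).
\]
The normalizing sum of the first step is $H=2\sum_{s\ge-\delta}\exp(-s^2/2\delta^2)-e^{-1/2}$, so $\Theta_\delta\le H\le2\Theta_\delta$. The probability of picking $t$ and succeeding is
\[
\frac1H\exp\Big(-\frac{(|t|-\delta)^2}{2\delta^2}-\frac{|t|}{\delta}+\frac{tm}{\delta^2}\Big)=\kappa\,\gamma_\delta(t-m),
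\qquad
\kappa:=\frac{\Theta_\delta}{H}\exp\Big(\frac{m^2}{2\delta^2}-\frac12\Big)>0.3 .
\]
Thus a trial succeeds with probability $\kappa$, and the first success gives $v+t=y$ with probability exactly $\gamma_\delta(y-z')$. The cutoffs only replace outputs by rejection, and they ensure $|y-z'|=|t-m|\le(k+1)\delta$.

All $k$ trials fail with probability at most $0.7^k\le e^{-k/3}$. Since $H\ge\Theta_\delta$, a trial has $|t|>k\delta$ with probability at most $2e^{-(k-1)^2/2}$. If $|t|\le k\delta$, then $\E e^J\le e^{2k(e-1)}$, so $J>10k$ has probability at most $e^{-k}$.
\end{proof}

\begin{lemma}[Lying does not pay]\label{lem:layer}
For any claims, any good signs, and any integer matrix $Y$,
\[
\Pr[\text{the test passes and the sampler returns }Y]\le\prod_{i,j}\gamma_{\delta_{ij}}(Y_{ij}-z_{ij}).
\]
\end{lemma}

\begin{proof}
Consider one entry and a value $y$ that the sampler can return. By Lemma~\ref{lem:sample} and~\eqref{eq:bias},
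\[
\ln\frac{\gamma_\delta(y-z')}{\gamma_\delta(y-z)}
=\frac{(y-z')(z'-z)}{\delta^2}+\frac{(z'-z)^2}{2\delta^2}
\le(k+1)S_{ij}+\tfrac12S_{ij}\le MS_{ij}.
\]
The entries are sampled independently, so the sampler returns $Y$ with probability at most $e^{MS}$ times the stated product. The test is independent of the sampler, and by Lemma~\ref{lem:test} it passes with probability at most $e^{-MS}$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
\emph{No steering.}
Call a layer \emph{faulty} if its signs are not good, or if a wrong answer is accepted in it. The claims are fixed before the signs are drawn. So the probability that some layer is faulty is at most
\[
d\big(4n^2Le^{-k/24}+(2\log n+1)2^{-k}\big)\le2^{-\lambda-2}.
\]
Condition on any history up to and including the claims of layer $r$. If the layer is not faulty and produces $Y^r$, then its signs are good, and the same coins produce $Y^r$ with correct answers. By Lemma~\ref{lem:layer}, this has probability at most $\prod_{i,j}\gamma_{\delta_{ij}}(Y^r_{ij}-z_{ij})$. That bound does not involve the claims. It is the probability of $Y^r$ given $Y^1,\dots,Y^{r-1}$ under $\mu_x$. Multiplying over the layers gives
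\[
\Pr[\text{no layer is faulty and the output is }(Y^1,\dots,Y^d)]\le\mu_x(Y^1,\dots,Y^d).
\]
Sum over $\mathcal E$ and add the probability of a faulty layer.

\smallskip
\emph{Completeness.}
An honest prover has no offending claims and answers correctly. By Lemmas~\ref{lem:test} and~\ref{lem:sample}, it is rejected with probability at most
\[
4dn^2Le^{-k/24}+O(dn^2ke^{-k/3})\le2^{-\lambda-2}.
\]
Together with the previous part, this shows that the probability of any set of outcomes, possibly including rejection, exceeds its $\mu_x$-probability by at most $2^{-\lambda-1}$. This bounds the statistical distance.

\smallskip
\emph{Efficiency.}
The folded rows can be computed bottom-up along the trees with $O(kn^2)$ operations. The corresponding signed sums of claims, the weights, and the selections take time $\tO(Ln^2)$. The number $Q$ of queries is $\tO(n^2)$ in expectation and $\tO(Ln^2)$ always.

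The prover answers with $O(Qn/L)$ operations. For the sum-check it keeps the tables of $\widetilde P_q$ and $\widetilde R_q$ and halves them in each round, as in~\cite{Tha13}, which takes another $O(Qn/L)$ operations.

At the end of the sum-check, the verifier must evaluate the summand of~\eqref{eq:sumcheck} at one point. A multilinear extension can be evaluated in time linear in the length of its table. The verifier does so once for each row chunk, folded row, and column chunk, and these have total length $O(kn^2)$. It combines the values with $O(Q)$ operations. All numbers have $\tO(1)$ bits.
\hfill$\square$

\begin{remark}[Parameter choices]\label{rem:param}
For $L=\sqrt n$, the prover's extra time and the verifier's time are both $\tO(n^{5/2})$. At that cost the verifier can even answer its own queries, so that the prover only runs the kernel and evaluates the $\Phi_r$. If instead $L$ is a sufficiently large polynomial in $k$ and $b$, the verifier runs in time $\tO(n^2)$, and the prover's extra time is still $o(n^3)$. The noise has the size of the budget in both cases.

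If a worst-case budget is too much noise, repeat each layer $m$ times with the same operands and let the following functions $\Phi$ use the average. The prover reuses its claims, so the noise shrinks by a factor $\sqrt m$ while only the extra work grows by a factor $m$.

These statements are asymptotic, and the logarithmic factors are large. The baseline is the cubic multiplication used in practice, and we claim no advantage over asymptotically fast matrix multiplication.
\end{remark}

\section{Construction: noise fixed in advance, a unique output}

In Theorem~\ref{thm:main} the noise is generated during the interaction. One may prefer to publish it first, let the prover compute alone, and verify afterwards. Let $U=(U^r_{ij})$ be an array of $k$-bit numbers in $[0,1)$. The \emph{$U$-rounded transcript} is defined layer by layer by
\[
Y^r_{ij}:=\delta_{ij}\big\lfloor z_{ij}/\delta_{ij}+U^r_{ij}\big\rfloor .
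\]
For uniform $U$ this is stochastic rounding. We always have $|Y^r_{ij}-z_{ij}|<\delta_{ij}$, so $U$ singles out one of the many transcripts that a layerwise check would allow. The grid is so fine that the kernel's error bound $\delta_{ij}$ alone decides none of the roundings.

\begin{theorem}[Unique outputs at native precision]\label{thm:unique}
For every network with budgets, there is a public-coin protocol with $O(\log n)$ rounds in total, on common input $(x,U)$, such that:
\begin{enumerate}
\item \textbf{(Completeness)} For all $x$ and $U$ and every kernel, the honest prover makes the verifier output the $U$-rounded transcript with probability at least $1-2^{-\lambda}$.
\item \textbf{(Uniqueness)} For all $x$ and $U$, no prover makes the verifier output a different transcript with probability above $2^{-\lambda}$.
\item \textbf{(Efficiency)} Per layer, the verifier runs in time $\tO(Ln^2)$ and the honest prover calls the kernel once. For every $x$ and uniform $U$, the prover's expected extra time per layer is $\tO(n^3/\sqrt L+Ln^2)$. For $L=\Theta(n^{2/3})$ this is $\tO(n^{8/3})$.
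\end{enumerate}
\end{theorem}

\paragraph{Construction.}
We replace the sampler by a procedure that estimates each entry only as accurately as its rounding requires.

\smallskip
\noindent\textbf{Rounding an entry.}
Let $f(t):=\delta\lfloor t/\delta+U^r_{ij}\rfloor$. Go through the stages $s=1,2,4,\dots$ with $s\le\sqrt L$. At stage $s$, let $\widehat z$ be $v$ plus the average of $ks^2$ fresh draws. If $f$ is constant on $[\widehat z-2\delta/s,\ \widehat z+2\delta/s]$, return that constant. If no stage returns, query all $L$ partial sums and return $f(z)$.

\smallskip
\noindent\textbf{The protocol.}
The prover computes a transcript by itself, calling the kernel and rounding with private coins. It sends the transcript and the claims of all layers. The verifier derives the operands from the transcript and handles all layers in parallel. In each layer it runs the test with $M:=k\lceil\sqrt L\,\rceil$, rounds every entry with fresh coins, and rejects if a result differs from the transcript. The prover answers the queries stage by stage, and the answers are certified as in~\eqref{eq:sumcheck}.

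\paragraph{Proof of Theorem~\ref{thm:unique}.}
By~\eqref{eq:draw} and Hoeffding's inequality, a stage has $|\widehat z-z'|\le\delta/s$ except with probability $2e^{-k/2}$. Consider the event that this holds at every stage run by an honest party with correct answers, that all signs are good, and that no wrong answer is accepted. By the choice of $k$, it fails with probability at most $2^{-\lambda-1}/L$. We argue on this event.

If a layer has excess $S\le1/\sqrt L$, then~\eqref{eq:bias} gives $|z'-z|\le\delta/\sqrt L$ for each entry. Hence at every stage
\begin{equation}\label{eq:stage}
|\widehat z-z|\le2\delta/s,
\end{equation}
and the procedure returns $f(z)$.

\smallskip
\emph{Completeness.}
An honest prover has $S=0$ in every layer. So both parties round correctly, and all tests pass.

\smallskip
\emph{Uniqueness.}
Suppose the transcript sent is not the $U$-rounded one, and consider the first layer in which they differ. Its operands are correct. If its excess is at most $1/\sqrt L$, the verifier rounds correctly and rejects. Otherwise, by Lemma~\ref{lem:test}, the test passes with probability at most $e^{-M/\sqrt L}\le e^{-k}$.

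\smallskip
\emph{Efficiency.}
An entry never takes more than $O(kL)$ queries. This gives the verifier's bound, and shows that the failure event adds only $O(k)$ expected queries per entry.

For the prover, suppose that stage $s$ does not return. By~\eqref{eq:stage}, the number $z/\delta+U^r_{ij}$ is then within $4/s$ of an integer. In the $U$-rounded transcript, $z$ and $\delta$ depend only on $x$ and $U^1,\dots,U^{r-1}$, so this has probability $O(1/s)$. The next step costs $O(ks^2)$ queries. That includes the final exhaustive step, because the last stage has $s>\sqrt L/2$. Summing over the stages gives $O(k\sqrt L)$ expected queries per entry. The test makes $\tO(n^2\sqrt L)$ expected queries, and as before each query costs the prover $\tO(n/L)$. The stages and the sum-check take $O(\log n)$ rounds.
\hfill$\square$

\section{Lower bound: exact queries are necessary}

Our test and sampler use the true partial sums only through linear queries, each confined to one chunk. We show that among procedures of this kind, Theorem~\ref{thm:main} is essentially optimal. The bound is a black-box one: the partial sums are treated as arbitrary real arrays.

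Let $Z_1,\dots,Z_L\in\mathbb R^N$ be unknown. Claims $C_1,\dots,C_L\in\mathbb R^N$ are \emph{admissible} if $\|C_\ell-Z_\ell\|_\infty\le\delta/L$ for all $\ell$. A \emph{$q$-query corrector} is a randomized algorithm that receives the claims, adaptively asks for at most $q$ values of the form $\langle w,Z_\ell\rangle$ with $w\in\mathbb R^N$, and either rejects or outputs $Y\in\mathbb R^N$. It models the honest prover and the verifier together. A malicious prover can always run the honest algorithm on admissible claims of its choice, so preventing steering requires the second condition below.

\begin{theorem}[The price of removing bias]\label{thm:lower}
Let $\sigma>0$. Suppose a $q$-query corrector satisfies the following for all $Z_1,\dots,Z_L$.
\begin{enumerate}
\item \textbf{(Accuracy)} On admissible claims, it outputs $Y$ with $\|Y-\sum_\ell Z_\ell\|_2\le\sigma\sqrt N$ with probability at least $0.99$.
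\item \textbf{(No steering)} Its output laws on any two admissible lists of claims are within statistical distance $0.01$.
\end{enumerate}
Then, for an absolute constant $c>0$,
\[
q+1\ \ge\ \frac{c\,N}{\log(2NL)}\cdot\min\Big\{\frac{\delta^2}{\sigma^2},\ L\Big\}.
\]
\end{theorem}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Round the output to the lattice $\sigma\mathbb Z^N$. This preserves the second condition, and preserves the first with $2\sigma$ in place of $\sigma$. Set
\[
\Lambda:=4\ln(200NL),\qquad \tau:=\frac{\delta}{L\sqrt\Lambda},\qquad \rho:=2\sigma+\frac{10\delta}{\sqrt L},\qquad a^2:=\frac{e^3\rho^2}{N}.
\]
We will derive a contradiction from
\begin{equation}\label{eq:few}
(q+1)\,a^2\le10^{-4}L^2\tau^2 .
\end{equation}
The negation of~\eqref{eq:few} implies the theorem, since $\rho^2\le144\max\{\sigma^2,\delta^2/L\}$.

For $\theta\in\mathbb R^N$, consider the random instance $Z_\ell=\theta/L+\tau g_\ell$, where the $g_\ell$ are independent standard Gaussian vectors. Let $D_\theta$ be the law of the output on the exact claims $C_\ell=Z_\ell$. Let $P_{\theta,\theta'}$ be its law on the claims $C_\ell=\theta'/L$. Both laws include the randomness of the $g_\ell$. Let $\Delta\sim\mathcal N(0,a^2I_N)$, and write $\TV$ for statistical distance.

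\smallskip
\emph{A small random shift is invisible.}
Fix $\theta$. By~\eqref{eq:few} we have $a/L\le\tau$. So for the instance with parameter $\theta$ or $\theta+\Delta$, each coordinate of $Z_\ell-\theta/L$ is a centered Gaussian of variance at most $2\tau^2$. The claims $\theta/L$ are therefore admissible except with probability $2NLe^{-\Lambda/4}=0.01$. The second condition gives
\[
\TV(D_\theta,P_{\theta,\theta})\le0.02,\qquad \E_\Delta\TV(D_{\theta+\Delta},P_{\theta+\Delta,\theta})\le0.02 .
\]

The laws $P_{\theta,\theta}$ and $P_{\theta+\Delta,\theta}$ come from the same claims, so they differ only through the answers. By Gram--Schmidt, we may assume that the queries to each chunk are orthonormal. Fix $\Delta$. Given the past, the answer to a query $w$ is Gaussian with variance $\tau^2$ in both experiments, and the two means differ by $\langle w,\Delta\rangle/L$. The chain rule for relative entropy gives
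\[
\mathrm{KL}(P_{\theta,\theta}\,\|\,P_{\theta+\Delta,\theta})\le\E\sum_{\text{queries }w}\frac{\langle w,\Delta\rangle^2}{2L^2\tau^2}.
\]
The expectation is over the first experiment, which does not involve $\Delta$. So the right side averages to at most $qa^2/(2L^2\tau^2)\le10^{-4}/2$ over $\Delta$. By the inequalities of Pinsker and Jensen, the two laws are at expected distance at most $0.005$. Altogether, for every $\theta$,
\begin{equation}\label{eq:invisible}
\E_\Delta\TV(D_\theta,D_{\theta+\Delta})\le0.05 .
\end{equation}

\smallskip
\emph{Accuracy makes the shift visible.}
We have $\E\|\sum_\ell Z_\ell-\theta\|_2^2=\tau^2LN\le\delta^2N/L$. By Markov's inequality and the first condition, $D_\theta$ gives mass at least $0.98$ to the ball of radius $r:=\rho\sqrt N$ around $\theta$. For a lattice point $y$, define $\psi_y(\theta):=\sqrt{D_\theta(y)}$ if $\|y-\theta\|_2\le r$, and $\psi_y(\theta):=0$ otherwise. Since $\sqrt{pp'}\ge\min\{p,p'\}$, inequality~\eqref{eq:invisible} gives, for every $\theta$,
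\begin{equation}\label{eq:overlap}
\E_\Delta\sum_y\psi_y(\theta)\,\psi_y(\theta+\Delta)\ge1-0.05-2\cdot0.02=0.91 .
\end{equation}

Let $K$ be the operator $(K\psi)(\theta):=\E_\Delta\psi(\theta+\Delta)$ on $L^2(\mathbb R^N)$. Let $\psi$ be a function of unit $L^2$ norm supported on a ball of radius $r$. Such a ball has volume at most $(2\pi e\rho^2)^{N/2}$, and by Cauchy--Schwarz the volume bounds $\|\psi\|_1^2$. The operator $K$ is a nonnegative Fourier multiplier, so Jensen's inequality gives $\langle\psi,K\psi\rangle^N\le\langle\psi,K^N\psi\rangle$. Moreover, $K^N$ is convolution with a density bounded by $(2\pi Na^2)^{-N/2}$. Hence
\[
\langle\psi,K\psi\rangle^N\le\frac{\|\psi\|_1^2}{(2\pi Na^2)^{N/2}}\le\Big(\frac{e\rho^2}{Na^2}\Big)^{N/2}=e^{-N}.
\]
Therefore $\langle\psi_y,K\psi_y\rangle\le e^{-1}\|\psi_y\|_2^2$ for every $y$.

Sum this over the lattice points in $[-R,R]^N$, for $R>r$. By~\eqref{eq:overlap}, the left side is at least $0.91\,(2R-2r)^N$. Since $\sum_y\psi_y(\theta)^2\le1$, the right side is at most $e^{-1}(2R+2r)^N$. Letting $R\to\infty$ gives $0.91\le e^{-1}$, a contradiction.
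\hfill$\square$

\begin{remark}[Tightness]
Lemmas~\ref{lem:test}--\ref{lem:layer} hold for real arrays, with the continuous Gaussian and with densities in place of probabilities. For $N=n^2$ they give a corrector with $\sigma=O(\delta)$ and $q=\tO(N)$, once the number of queries is cut off at a large multiple of its mean. Averaging as in Remark~\ref{rem:param} gives $q=\tO(N\delta^2/\sigma^2)$ for smaller $\sigma$, and $NL$ queries reveal everything. So Theorem~\ref{thm:lower} is tight up to logarithmic factors for all $\sigma=O(\delta)$.

Three cases are worth stating. First, if each claim costs one operation and each query costs $n/L$, then noise $O(\delta)$ requires $\Omega(Ln^2+n^3/(L\log n))$ extra operations, so the exponent $5/2$ is optimal. Second, for $L=1$, where only the layer outputs are reported, noise $O(\delta)$ requires $\Omega(N/\log N)$ exact queries of full length. Third, for $q=0$ and large $N$, any post-processing of the claims that prevents steering has error $\sigma=\Omega(\delta\sqrt{N/\log(2NL)})$.
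\end{remark}

\section{Takeaway}

Approximate verification can be made to compose, for adversarial networks of any depth and at the precision of the prover's own kernel. The prover reports partial sums, and a vanishing amount of exact arithmetic replaces the errors it chose by noise it cannot influence. In the black-box model, both the partial sums and the exact arithmetic are necessary.

An audit should therefore be run on the noisy network, whose behavior the protocol enforces. Our verifier sees the weights and the activations, so the protocols are not themselves succinct or zero-knowledge. They reduce the soundness of approximate inference to an exact computation of size $\tO(Ln^2)$ per layer, which is the natural target for a cryptographic proof system.

\end{document}
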